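# A Short Proof of the Price of Universal Feasibility in Uniform Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a value-maximizing buyer who submits at most $m$ bid-quantity pairs in repeated uniform price auctions and must meet a return-on-investment (RoI) constraint in each round. Golrezaei and Sahoo proved that requiring her policy to be feasible against all competing bids costs a factor of at most $2-\theta$, for some $\theta>0$, and that the constant 2 is tight for every $m$. We give a short, self-contained proof of both statements. The upper bound follows from a single-round inequality for two policies that can be written down without seeing the competing bids, and it gives an explicit $\theta$. The lower bound is a pigeonhole count for the valuation $(2,1,\dots,1)$. The same instance also shows that their bounds on the benefit of additional pairs are tight.

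## 1 Introduction

A uniform price auction awards $K$ identical units to the $K$ highest bids and charges the lowest accepted bid for each unit. The format is used to sell government debt, electricity and emission permits. Golrezaei and Sahoo (2024) analyze it for a buyer who maximizes the value she acquires, subject to an RoI constraint in every round.

**Universally Feasible Bidding.** Since the buyer does not see her competitors' bids, she would like a policy that meets the constraint whatever they are. Such a policy is *universally feasible* (UF). A clairvoyant buyer only has to meet the constraint in the rounds that occur. The *price of universal feasibility* is the worst-case ratio between the values these two buyers can obtain.

### 1.1 Contributions

**Price of Universal Feasibility.** Section 4 gives a simpler proof of the following result of Golrezaei and Sahoo (2024, Theorems 1.2 and 5.2).

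**Theorem 1.1 (Informal).** *For every number of bid-quantity pairs, the price of universal feasibility is less than 2 for each valuation, and no smaller constant works for all valuations.*

**Companion Results.** Sections 3 and 5 also recover their description of the optimal UF class, with a small correction, and their bounds on the gain from more pairs. These two results are proved in Appendix A and are not needed for Theorem 1.1. No outside result is used in any proof.

### 1.2 Key Technical Ideas

The original upper bound sorts the rounds into $2m$ classes and extracts candidate quantities from the history. It then forms a family of up to $2^m$ UF policies, bounds their values class by class, and applies an exchange argument to the best choice. We use two policies and one round. Draw a policy as a staircase, and move its corners onto the buyer's average value curve, either all vertically or all horizontally. The outcome of a round lies on a vertical or a horizontal piece of the staircase. If that outcome is feasible, the corresponding projection wins at least as many units.

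The original lower bound treats $m=1$ and $m\ge2$ separately. For $m\geq 2$ it tunes the valuation with two small parameters, solves two optimization problems exactly, and invokes a further theorem comparing $m$ pairs with one. We exhibit one feasible policy and observe that $m$ quantities can meet at most $m$ of $2m$ disjoint intervals.

### 1.3 Related Work

**Value Maximizers in Uniform Price Auctions.** The model and the theorems are due to Golrezaei and Sahoo (2024), and so are several ingredients used here:

- nested policies and the no-overbidding test in Lemma 1;
- the price formula, and the distinction between fully and partly filled pairs (their Lemmas 6 and 9);
- the view of a policy as a maximum of single pairs (their Lemma 8);
- the design of a hard instance with $2m$ geometric groups of rounds, in which each benchmark pair serves two groups (their Appendix B.2).

What is new is the history-independent projection with its single-round inequality, and the simplified instance with its counting argument.

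The later version of their paper (Golrezaei and Sahoo, 2025) calls UF policies *safe* and extends the bounds to any two numbers of pairs, with instances tailored to each comparison. The comparison of proofs in Section 1.2 refers to the 2024 text; we have not examined the proofs in the later version. We know of no proof by other authors.

**Approximation Techniques.** Taking the better of two candidate solutions is a standard device, familiar from the knapsack problem. The multiplicities in the hard instance are a discrete form of the equal revenue distribution; see, for example, Hart and Nisan (2012).

## 2 Model

Each round sells $K$ units. The buyer has marginal values $v_1\ge\dots\ge v_M>0$, where $M\le K$. Put $W_0=0$ and
$$W_q=v_1+\dots+v_q,\qquad w_q=W_q/q\qquad(q\in[M]).$$
The averages $w_q$ are non-increasing. The RoI constraint requires her value in a round to be at least $1+\gamma$ times her payment. Dividing all values by $1+\gamma$ changes none of the ratios below, so we take $\gamma=0$.

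### 2.1 Bidding in Uniform Price Auctions

A *policy* $\mathbf b$ with $n$ bid-quantity pairs is given by its *corners* $(b_1,Q_1),\dots,(b_n,Q_n)$, where $b_1>\dots>b_n>0$ and $0=Q_0<Q_1<\dots<Q_n\le M$. It bids $b(u)=b_j$ for each unit $u$ with $Q_{j-1}<u\le Q_j$.

A round is described by the $K$ highest competing bids $c_1\le\dots\le c_K$, padded with zeros if necessary. Set $c_{K+1}=\infty$. As in Golrezaei and Sahoo (2025), ties are either absent or broken in the buyer's favor.

**Allocation.** The buyer's $u$th bid is accepted exactly when at most $K-u$ competing bids exceed it, that is, when $b(u)\ge c_u$. Thus
$$\mathbf b\text{ wins at least }u\text{ units}\iff\text{some corner has }Q_j\ge u\text{ and }b_j\ge c_u.\tag{1}$$

**Payment.** If she wins $x\ge1$ units, the accepted bids are $b(1),\dots,b(x)$ and $c_{x+1},\dots,c_K$. The price per unit is therefore
$$p=\min\{b(x),c_{x+1}\}\ \ge\ c_x.\tag{2}$$
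Her value is $W_x$, so the RoI constraint reads $p\le w_x$. It holds trivially when $x=0$.

### 2.2 Universally Feasible Policies

A *history* is a finite sequence of rounds. Write $V_t(\mathbf b)$ for the value won in round $t$, and $V(\mathbf b)=\sum_tV_t(\mathbf b)$. A policy is *feasible* for a history if it meets the RoI constraint in each of its rounds. It is *UF* if it is feasible for every history.

Given a history, let $V_m^{\mathrm{OPT}}$ be the largest value of a feasible policy with at most $m$ pairs. Let $V_m^*$ be the largest value of a UF policy with at most $m$ pairs. The price of universal feasibility, $\mathrm{PoUF}_m$, is the supremum of $V_m^{\mathrm{OPT}}/V_m^*$ over all histories, with $0/0=1$.

## 3 Characterizing Universally Feasible Policies

We identify a nonempty set $S\subseteq[M]$ with the *nested policy* whose corners are $(w_q,q)$ for $q\in S$. Among corners of equal price only the last is kept, which does not affect (1). This policy has at most $|S|$ pairs.

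**Lemma 1.** *Nested policies are UF. For every history, $V_m^*=\max_{|S|\le m}V(S)$.*

*Proof.* A nested policy that wins $x\ge 1$ units pays $p\le b(x)\le w_x$ per unit, so it is UF.

Now let $\mathbf b$ be UF. Against $Q_j$ zero bids and $K-Q_j$ bids above $b_1$, it wins $Q_j$ units at price $b_j$. Hence $b_j\le w_{Q_j}$ for every $j$. By (1), the nested policy $\{Q_1,\dots,Q_n\}$ always wins at least as many units as $\mathbf b$. ∎

Golrezaei and Sahoo call a class of UF policies with at most $m$ pairs *optimal* if it has two properties:

1. For every history, some member attains $V_m^*$.
2. Each member is, for some history, optimal in the class and strictly better than every other member with no more pairs.

**Theorem 3.1 (The Optimal UF Class).** *Let $h$ be the largest index with $v_h=v_1$. The nested policies $S\subseteq\{h,\dots,M\}$ with $|S|\le m$ form an optimal UF class.*

The proof is in Appendix A.1. For $h=1$ this is Theorem 4.1 of Golrezaei and Sahoo (2024). Their statement keeps all nested policies for every valuation. When $h\ge2$ a restriction is needed for Property 2, because $\{2\}$ then always does at least as well as $\{1\}$.

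## 4 Price of Universal Feasibility

**Theorem 4.1 (Price of Universal Feasibility).** *Let $m\ge1$.*

- *For every valuation, $\mathrm{PoUF}_m\le2-\theta$, where $\theta=v_1/W_M\in[1/M,1]$. More precisely, for every history some nested policy with at most $m$ pairs has value at least $V_m^{\mathrm{OPT}}/(2-\theta)$.*
- *For every $\delta\in(0,1/2]$, there are a valuation and a history with $V_m^{\mathrm{OPT}}\ge(2-\delta)V_m^*>0$.*

The constant $\theta$ is independent of $m$ and of the history. By the second statement, it must depend on the valuation.

### 4.1 Proof of Theorem 4.1: Upper Bound

Let $\mathbf b$ be feasible for the history, with corners $(b_j,Q_j)$ for $j\le n\le m$. Define
$$R_j=\max\{q\in[M]:w_q\ge\min(b_j,w_1)\},$$
which exists because $q=1$ qualifies. The vertical and horizontal projections of $\mathbf b$ are the nested policies
$$\mathcal Q=\{Q_1,\dots,Q_n\},\qquad\mathcal R=\{R_1,\dots,R_n\}.$$
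We claim that in every round $t$,
$$V_t(\mathbf b)\le V_t(\mathcal R)+(1-\theta)V_t(\mathcal Q).\tag{3}$$

This is clear if $\mathbf b$ wins nothing. Otherwise it wins $x$ units at price $p$, with $Q_{j-1}<x\le Q_j$ for some $j$. By (2), feasibility and the definition of $R_j$,
$$c_x\le p\le\min(b_j,w_x)\le w_{R_j}.$$

**Case I: $x<Q_j$.** The bid $b(x+1)=b_j$ was rejected, so $c_{x+1}>b_j$ and $p=b_j$. Hence $b_j\le w_x$, which gives $R_j\ge x$. Since $w_{R_j}\ge c_x$, the policy $\mathcal R$ wins at least $x$ units by (1).

**Case II: $x=Q_j$.** Since $x\in\mathcal Q$ and $w_x\ge c_x$, the policy $\mathcal Q$ wins at least $x$ units. Since $w_{R_j}\ge c_1$, the policy $\mathcal R$ wins at least one. The right side of (3) is thus at least $v_1+(1-\theta)W_x\ge W_x$.

Summing (3) over the rounds gives $V(\mathbf b)\le(2-\theta)\max\{V(\mathcal Q),V(\mathcal R)\}$. Both policies are UF by Lemma 1. ∎

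### 4.2 Proof of Theorem 4.1: Tight Lower Bound

**Construction.** Fix an integer $N\ge2/\delta$. Let $K=M=N^{2m}$ and $\mathbf v=(2,1,\dots,1)$, so that $W_q=q+1$ and $w_q=1+1/q$ for $q\ge1$. Put $r_i=N^i-1$ for $0\le i\le2m$. For each $i\in[2m]$, choose a number $\pi_i$ with
$$w_{r_i+1}<\pi_i<w_{r_i}.$$
The history has $N^{2m-i}$ rounds of *type $i$*, defined as follows.

- If $i$ is even, all $K$ competing bids equal $\pi_i$.
- If $i$ is odd, $r_i$ competing bids equal $\pi_i$ and the others equal 3.

Winning $r_i$ units in every round of type $i$ is worth $N^{2m-i}N^i=K$ in total.

**A feasible policy collects every type.** Take the corners $(w_{r_{2j-1}},r_{2j})$ for $j\in[m]$. All bids of this policy are below 3. For $i\in\{2j-1,2j\}$, its first $r_{2j}$ bids are above $\pi_i$ and the rest are below $\pi_i$. By (1) and (2):

- in a round of type $i=2j$, it wins $r_i<K$ units at price $\pi_i<w_{r_i}$;
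- in a round of type $i=2j-1$, it wins $r_i$ units at price $b(r_i)=w_{r_i}$.

So the policy is feasible, and $V_m^{\mathrm{OPT}}\ge2mK$.

**A nested policy misses half of the types.** Let $|S|\le k\le m$. In a round of type $i$, every corner $(w_q,q)$ with $q>r_i$ is priced below all competing bids. By (1), $S$ wins at most $r_i$ units there, and at most $r_{i-1}$ units if $S$ misses the interval $(r_{i-1},r_i]$. So type $i$ contributes at most $K$, and at most $K/N$ if $S$ misses its interval. The $2m$ intervals are disjoint, so $S$ meets at most $k$ of them. By Lemma 1,
$$V_k^*\le kK+(2m-k)K/N.\tag{4}$$

The policy $\{1\}$ wins a unit in each round, so $V_m^*>0$. Taking $k=m$ in (4) gives
$$\frac{V_m^{\mathrm{OPT}}}{V_m^*}\ge\frac{2}{1+1/N}=2-\frac2{N+1}>2-\delta.\qquad∎$$

No competing bid in this instance equals any $w_q$, so the lower bound does not rely on tie-breaking.

## 5 Increasing the Number of Bid Quantity Pairs

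**Theorem 5.1.** *Let $1\le k<m$. For every history with $V_m^{\mathrm{OPT}}>0$,*
$$V_m^*<\frac mk\,V_k^*,\qquad V_m^{\mathrm{OPT}}<\frac mk\,V_k^{\mathrm{OPT}},\qquad V_m^{\mathrm{OPT}}<\frac{2m}k\,V_k^*.$$
*None of the three constants can be replaced by a smaller one that is valid for all valuations and histories.*

The case $k=1$ gives the tight bounds of Golrezaei and Sahoo (2024, Theorems 6.1 and 6.2). For general $k$, the first and third constants are those of Golrezaei and Sahoo (2025, Theorems 5.4 and 5.5). The proof, in Appendix A.2, needs no further construction.

## 6 Conclusion and Open Problems

The factor 2 arises because each corner of a policy has two projections onto the average value curve. Together these projections match every feasible outcome of the policy, and in the worst case all $2m$ of them are about equally valuable.

Two quantitative questions are not settled here. First, what is the exact value of $\mathrm{PoUF}_m$ for a given valuation? Second, how many units are needed to reach the ratio $2-\delta$? Theorem 4.1 shows that at least $1/\delta$ are necessary, and Section 4.2 shows that $\lceil2/\delta\rceil^{2m}$ suffice.

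## A Omitted Proofs

### A.1 Proof of Theorem 3.1

**Property 1.** By Lemma 1, some nested policy attains $V_m^*$. For $q<h$ we have $w_q=w_h$, so by (1), replacing $q$ with $h$ loses no unit.

**Property 2.** For $h\le q<M$ we have $v_{q+1}<w_q$, and hence $w_h>\dots>w_M$. A member $S$ of the class therefore has exactly $|S|$ pairs.

Set $w_{M+1}=0$. For each $r\in S$, create one round in which all competing bids equal a number strictly between $w_{r+1}$ and $w_r$. By (1), a member $S'$ wins $\max(\{0\}\cup\{q\in S':q\le r\})$ units in that round. Thus $V(S')\le\sum_{r\in S}W_r=V(S)$, with equality exactly when $S\subseteq S'$. If $|S'|\le|S|$, equality forces $S'=S$. ∎

### A.2 Proof of Theorem 5.1

**Upper bounds.** By Theorem 4.1, $V_m^*>0$. Let $\mathbf b$ be feasible, with $n\le m$ corners and $V(\mathbf b)>0$.

Deleting corners only lowers or removes bids. In each round the new allocation and price therefore satisfy $x'\le x$ and $p'\le p$. If $x'\ge1$, then $p'\le p\le w_x\le w_{x'}$. So deletion preserves feasibility, and hence also universal feasibility. For the first two inequalities it now suffices to find at most $k$ corners whose policy has value greater than $(k/m)V(\mathbf b)$.

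If $n\le k$, keep all corners. Otherwise, assign to corner $j$ the rounds in which $\mathbf b$ wins $x\in(Q_{j-1},Q_j]$ units, and let $a_j$ be their total value. By (1), keeping corner $j$ preserves the value of these rounds. There are two cases.

- If the $a_j$ are not all equal, the $k$ largest sum to more than $(k/n)V(\mathbf b)$.
- If they are all equal, keep corners $1,\dots,k$. Their own rounds give $(k/n)V(\mathbf b)$. Corner 1 also wins a unit in each round assigned to corner $n$, and such a round exists because $a_n>0$.

As $k/n\ge k/m$, this proves the first two inequalities. The third follows from the first and Theorem 4.1.

**Tightness.** In the instance of Section 4.2, inequality (4) gives
$$\frac{V_m^{\mathrm{OPT}}}{V_k^*}\ge\frac{2m}{k+(2m-k)/N},$$
and the right side tends to $2m/k$ as $N\to\infty$. By Theorem 4.1, both $V_m^*/V_k^*$ and $V_m^{\mathrm{OPT}}/V_k^{\mathrm{OPT}}$ are at least half of the left side. Hence both tend to $m/k$. ∎
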